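\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\CK}{\mathcal{C}(K)}

\title{\Large\bfseries Universal Saturation and Sharp Cardinality Bounds\\ for the Chernoff Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mutual information constrained Chernoff bottleneck asks for the largest Chernoff information $C(R)$ that a representation $U$ of $X$ can retain for a binary hypothesis, subject to $I(U;X)\le R$. Tang and Han proved that $C(R)$ increases strictly until it reaches the uncompressed exponent $C_X$ at the entropy of the likelihood ratio, and that $k+1$ outputs suffice when this ratio takes $k$ values. We strengthen both theorems. For every source and prior, rate $\frac12\log\frac1\epsilon+4.1$ retains a fraction $1-\epsilon$ of $C_X$, and no rate below $\frac12\log\frac1\epsilon$ has this property. If the likelihood ratios lie in $[1/\Gamma,\Gamma]$, then every further $4(1+\log\Gamma)$ nats divide $e^{-C(R)}-e^{-C_X}$ by at least $e$. We improve the cardinality bound to $\min\{k+1,\ 150\,\Gamma^7(\log\Gamma)^2/(C_X-C(R))\}$, whose second term is of optimal order for bounded $\Gamma$. The first term is exact for every $k\ge2$ and every prior, and allowing only $k$ outputs can cost arbitrarily many nats of exponent. In particular, a binary source can require three outputs, which never happens in the classical information bottleneck.

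\textbf{Keywords:} Information bottleneck; Chernoff information; cardinality bound; rate--distortion theory; quantization
\end{abstract}

\section{Introduction}

A useful representation of data is simple and still supports the decisions that will be based on it. The information bottleneck (IB) \cite{tishby} formalizes this by maximizing $I(U;Y)$ over representations $U$ of $X$ with $I(U;X)\le R$. When a binary $Y$ is decided from many separately encoded samples, the Bayes error exponent is the Chernoff information \cite{chernoff}. Tang and Han \cite{tanghan} therefore introduced the \emph{mutual information (MI) constrained Chernoff bottleneck}
\[
C(R)=\max_{P_{U|X}}\ C(P_{U|0},P_{U|1})\quad\text{s.t.}\quad I(U;X)\le R.
\]
Their two structural theorems involve the variable $V$ that records the likelihood ratio of $X$, and its number of values $k$. The curve increases strictly until it equals the uncompressed exponent $C_X$ at $R=H(V)$, and it is attained with $k+1$ outputs.

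However, $H(V)$ and $k$ grow without bound when an observation is described more and more finely, even if the testing problem hardly changes. The two theorems do not say how fast the curve rises, or whether all $k+1$ outputs are ever needed. Results for related objectives do not settle these questions. For the Stein exponent, \.Inan et al.\ \cite{inan} bound the loss at rate $R$ by $\mathrm{Var}(\ell)/(e^{2R}-1)$, where $\ell$ is the log-likelihood ratio, but this variance is not controlled by the exponent itself. Quantizers with a fixed number of levels can lose an unbounded factor in Hellinger distance \cite{pensia}. For the IB, Benger, Asoodeh and Chen \cite{benger} showed that $|\mathcal X|+1$ outputs can be necessary, using targets with at least three values, whereas Tang and Chen \cite{tangchen} showed that two outputs suffice for every binary source. Hirche and Winter \cite{hirche} bounded the alphabet independently of $|\mathcal X|$ for approximately optimal IB encoders. The Chernoff bottleneck has the further difficulty that the Chernoff parameter $s$ moves with the encoder and can approach $0$ or $1$.

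We answer these questions through four results. Below, $\Gamma$ bounds the likelihood ratio and its reciprocal.
\begin{enumerate}[label=(\roman*)]
\item \textit{Quantitative monotonicity.} Starting from any rate, $e^{-C(R)}-e^{-C_X}$ decays exponentially, with exponent at least $1/(4+4\log\Gamma)$ (Theorem~\ref{thm:mono}).
\item \textit{Universal saturation.} For every prior, the least rate that guarantees $C(R)\ge(1-\epsilon)C_X$ for all sources lies between $\frac12\log\frac1\epsilon$ and $\frac12\log\frac1\epsilon+4.1$ (Theorem~\ref{thm:sat}). No bound on $k$, $\Gamma$ or $C_X$ is assumed.
\item \textit{Alphabet-free cardinality bound.} The exact optimum is attained with at most $150\,\Gamma^7(\log\Gamma)^2/(C_X-C(R))$ outputs, however large $k$ is. For $\Gamma\le2$ and each fixed rate, this is optimal up to a constant factor (Theorem~\ref{thm:card}).
\item \textit{Exact worst-case cardinality.} For every $k\ge2$ and every prior, $k+1$ outputs can be necessary, and the loss caused by allowing only $k$ is unbounded (Theorem~\ref{thm:tight}).
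\end{enumerate}
Several tools come from earlier work. We use the linearization of \cite{tanghan} together with the optimality conditions of rate--distortion theory \cite{berger}. The quantizer in (ii) is a compander, as in high-rate quantization for detection \cite{poor}. Counting support points as zeros of an analytic function follows Dytso et al.\ \cite{dytso} and, most closely, Polyanskiy and Wu \cite{pw}. The lower bound in (iii) uses the trigonometric moment method of Ma, Wu and Yang \cite{mwy}.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:shape} treats the shape of the curve, Section~\ref{sec:card} treats cardinality, and Section~\ref{sec:concl} concludes. The new lemmas are proved in Appendix~\ref{app:proofs}.

\section{Problem Setup}\label{sec:setup}

A \emph{source} consists of a prior $\pi_y=P_Y(y)>0$, $y\in\{0,1\}$, and two different, strictly positive distributions $P_y=P_{X|y}$ on a finite set $\mathcal X$. Thus $P_X=\pi_0P_0+\pi_1P_1$. Logarithms are natural, and $\bar s=1-s$. Write
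\[
\rho(x)=\frac{P_1(x)}{P_0(x)},\qquad \ell_x=\log\rho(x),\qquad T=\max_x|\ell_x|,\qquad \Gamma=e^T.
\]
Let $V=\rho(X)$, and let $k\ge2$ be the number of its values.

An encoder $K=K_{U|X}$ has a finite output alphabet, from which we discard outputs of probability zero. Its rate is $I_K=I_K(U;X)$, and its output $u$ has log-likelihood ratio $t_u=\log\big(P^K_{U|1}(u)/P^K_{U|0}(u)\big)\in[-T,T]$. Define
\[
B(K,s)=\sum_uP^K_{U|0}(u)^sP^K_{U|1}(u)^{\bar s},\qquad
\CK=-\log\min_{0\le s\le1}B(K,s),\qquad C(R)=\sup_{I_K\le R}\CK.
\]
The function $B(K,\cdot)$ is convex and equals $1$ at both endpoints, so its minimizer lies in $(0,1)$ whenever $\CK>0$. For the identity encoder we write $B_X(s)$ and $C_X$. We also put
\[
F(R)=e^{-C(R)},\qquad F_X=e^{-C_X},\qquad F_s(R)=\inf_{I_K\le R}B(K,s),\qquad d(R)=C_X-C(R).
\]
Let $C_M(R)$ be the maximum of $\CK$ over encoders with $I_K\le R$ and at most $M$ outputs, and let
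\[
N(R)=\min\{M:\ C_M(R)=C(R)\}.
\]
We take the following statements from \cite[Lemmas 3.1--3.4, Theorems 3.5 and 4.4]{tanghan}.

\begin{lemma}[Tang and Han]\label{lem:TH}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $C(R)$ is attained, and $N(R)\le k+1$.
\item $C(0)=0$, $C$ is strictly increasing on $[0,H(V)]$, and $C(R)=C_X$ for $R\ge H(V)$.
\item $B(K,s)\ge B_X(s)$, with equality for the encoder that outputs $V$. The inequality is strict if $0<s<1$ and $I_K<H(V)$.
\item For fixed $s$, the set of pairs $(I_K,B(K,s))$ is convex. Hence $F_s$ is convex.
\end{enumerate}
\end{lemma}

We have $B_X(s)\ge\max\{\Gamma^{-s},\Gamma^{-\bar s}\}$. Moreover, $\log B_X$ vanishes at $0$ and $1$, and its second derivative is the variance of a variable in $[-T,T]$. These two observations give
\begin{equation}\label{eq:CX}
C_X\le\min\{T/2,\ T^2/8\}.
\end{equation}

\section{Quantitative Shape of the $C(R)$ Curve}\label{sec:shape}

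\subsection{Rate of Increase}

For $s\in(0,1)$, define the cost
\begin{equation}\label{eq:cost}
c_x(t)=\frac{sP_0(x)e^{\bar st}+\bar sP_1(x)e^{-st}}{P_X(x)}.
\end{equation}
By the weighted arithmetic--geometric mean inequality, $c_x$ is minimized on $\mathbb R$ at $\ell_x$, and
\begin{equation}\label{eq:linear}
B_X(s)=\E\,c_X(\ell_X),\qquad B(K,s)=\E\,c_X(t_U)\le\E\,c_X(t'_U)
\end{equation}
for any real labels $t'_u$ of the outputs. Theorem~\ref{thm:mono} rests on three lemmas. The first two bound the slope at a fixed $s$, and the third accounts for the movement of $s$.

\begin{lemma}[Optimality conditions]\label{lem:KKT}
Let $0<R<H(V)$, let $K$ attain $C(R)$, and let $s$ minimize $B(K,\cdot)$. The right derivative of $F_s$ at $R$ equals $-1/\beta$ for some $\beta\in(0,\infty)$, and there are numbers $a_x>0$ such that
\begin{equation}\label{eq:KKT}
P_{X|U}(x|u)=a_xe^{-\beta c_x(t_u)}\ \text{ for all }x,u,\qquad
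\sum_xa_xe^{-\beta c_x(t)}\le1\ \text{ for all }t\in\mathbb R.
\end{equation}
\end{lemma}
\begin{proof} Appendix~\ref{pf:KKT}. \end{proof}

\begin{lemma}[Slope and loss]\label{lem:slope}
In the setting of Lemma~\ref{lem:KKT}, $\beta\big(B(K,s)-B_X(s)\big)\le1+\log2$.
\end{lemma}
\begin{proof} Appendix~\ref{pf:slope}. \end{proof}

\begin{lemma}[Change of parameter]\label{lem:param}
If $\CK>0$ and $s$ minimizes $B(K,\cdot)$, then
\[
B(K,s)-F_X\le2(1+T)\big(B(K,s)-B_X(s)\big).
\]
\end{lemma}
\begin{proof} Appendix~\ref{pf:param}. \end{proof}

\begin{theorem}[Quantitative monotonicity]\label{thm:mono}
For every source and all $0\le R_1\le R_2$,
\[
e^{-C(R_2)}-e^{-C_X}\le\big(e^{-C(R_1)}-e^{-C_X}\big)\exp\Big(-\frac{R_2-R_1}{4(1+\log\Gamma)}\Big).
\]
\end{theorem}

\begin{proof}
We may assume $R_2<H(V)$, since otherwise the left side is zero. For $0<R<H(V)$, take $K,s,\beta$ from Lemma~\ref{lem:KKT}. Lemmas~\ref{lem:slope} and~\ref{lem:param} give
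\begin{equation}\label{eq:beta}
\beta\,\big(F(R)-F_X\big)\le4(1+T).
\end{equation}
Since $F\le F_s$ with equality at $R$, we have $F'(R)\le-1/\beta$ whenever $F'(R)$ exists. Thus the nonincreasing function $f=\log(F-F_X)$ satisfies $f'\le-1/(4+4T)$ almost everywhere on $[R_1,R_2]$. The claim follows from $f(R_2)-f(R_1)\le\int_{R_1}^{R_2}f'$, which holds for every nonincreasing function.
\end{proof}

\subsection{Saturation at a Universal Rate}

We next compare $C(R)$ with $C_X$ without any reference to $\Gamma$. In this subsection, $s$ is the minimizer of $B_X$. Define
\[
(\kappa_x,\zeta_x)=
\begin{cases}
\big(2\sqrt{s/\bar s},\ e^{\bar s\ell_x/2}\big),&\ell_x\le0,\\[2pt]
\big(2\sqrt{\bar s/s},\ e^{-s\ell_x/2}\big),&\ell_x>0,
\end{cases}
\qquad W_x=\kappa_x\min\{\zeta_x,1-\zeta_x\},
\]
and $m(x)=\max\{P_0(x),P_1(x)\}$. The next lemma shows that the coordinate $\kappa_x\zeta_x$ stays close to the ends of its range, and that the loss from merging symbols is quadratic in this coordinate.

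\begin{lemma}[Companding]\label{lem:compand}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\sum_xm(x)W_x^2\le18F_XC_X$.
\item Let $\mathcal A$ be a nonempty subset of $\{x:\ell_x\le0\}$ or of $\{x:\ell_x>0\}$ on which $\kappa_x\zeta_x$ varies by at most $\eta$. Then
\[
P_0(\mathcal A)^sP_1(\mathcal A)^{\bar s}-\sum_{x\in\mathcal A}P_0(x)^sP_1(x)^{\bar s}\le\frac{\eta^2}{2}\sum_{x\in\mathcal A}m(x).
\]
\end{enumerate}
\end{lemma}
\begin{proof} Appendix~\ref{pf:compand}. \end{proof}

One family of sources supplies the lower bounds in both Theorem~\ref{thm:sat} and Theorem~\ref{thm:card}.

\begin{lemma}[Nearly Gaussian sources]\label{lem:gauss}
For each $R>0$ there is a constant $b_R$ with the following property. For every prior and every integer $M\ge1$, some source with that prior satisfies
\[
\Gamma\le2,\qquad N(R)>M,\qquad d(R)\ge(1-e^{-M})e^{-2R}C_X,\qquad T^2\le b_RMC_X.
\]
\end{lemma}
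\begin{proof} Appendix~\ref{pf:gauss}. \end{proof}

\begin{theorem}[Universal saturation]\label{thm:sat}
For every source and $\epsilon\in(0,1)$, there is a deterministic encoder $K$ with
\[
I_K=H(U)\le\tfrac12\log\tfrac1\epsilon+4.1,\qquad \CK\ge C_X-\log(1+\epsilon C_X)\ge(1-\epsilon)C_X.
\]
Moreover, for every prior and $R>0$, the supremum over all sources with that prior satisfies
\begin{equation}\label{eq:minimax}
e^{-2R}\le\sup\frac{C_X-C(R)}{C_X}\le e^{-2(R-4.1)}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\eta=\sqrt{\epsilon F_XC_X}$ and $J=\lfloor W_X/\eta\rfloor$, and let
\[
U=\big(\mathbf 1\{\ell_X\le0\},\ \mathbf 1\{\zeta_X\le\tfrac12\},\ J\big).
\]
Since $P_X\le m$, Lemma~\ref{lem:compand}(i) gives $\E J\le\sqrt{18/\epsilon}$. By Fact~\ref{fact:geom},
\[
H(U)\le\log4+1+\log\big(1+\sqrt{18/\epsilon}\big)\le\tfrac12\log\tfrac1\epsilon+\log\big(4e(1+\sqrt{18})\big),
\]
and the last term is less than $4.1$. Each cell of this encoder satisfies the hypothesis of Lemma~\ref{lem:compand}(ii). Summing over the cells and using $\sum_xm(x)\le2$, we get
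\[
e^{-\CK}\le B(K,s)\le F_X+\eta^2=F_X(1+\epsilon C_X).
\]
This proves the first assertion, and hence the upper bound in \eqref{eq:minimax}, which is trivial for $R\le4.1$. The lower bound follows from Lemma~\ref{lem:gauss} as $M\to\infty$.
\end{proof}

\section{Cardinality Bounds and Their Tightness}\label{sec:card}

\subsection{A Bound Independent of the Alphabet}

By Lemma~\ref{lem:KKT}, the log-likelihood ratios of an optimal encoder are zeros of an explicit entire function. Inequality \eqref{eq:beta} controls the growth of that function, which leads to the following bound.

\begin{theorem}[Alphabet-free cardinality bound]\label{thm:card}
For every source and $0<R<H(V)$,
\begin{equation}\label{eq:card}
N(R)\le\min\Big\{k+1,\ \frac{150\,\Gamma^7(\log\Gamma)^2}{C_X-C(R)}\Big\}.
\end{equation}
The second term bounds the number of distinct output likelihood ratios of every optimal encoder. Conversely, for each $R>0$ there is $b'_R>0$ such that, for every prior, there are sources with $\Gamma\le2$, with $N(R)$ arbitrarily large, and with $N(R)\ge b'_R(\log\Gamma)^2/(C_X-C(R))$.
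\end{theorem}

\begin{proof}
Let $K$ be optimal, and take $s,\beta,a_x$ from Lemma~\ref{lem:KKT}. Merging outputs with the same $t_u$ preserves $B(K,\cdot)$ and does not increase the rate. In view of Lemma~\ref{lem:TH}(i), it therefore suffices to bound the number $N_K$ of distinct values $t_u$ by the second term in \eqref{eq:card}.

\textit{An entire function.} Extend \eqref{eq:cost} to complex arguments, and set
\[
\Xi(z)=\sum_xa_x\frac{P_0(x)}{P_X(x)}\big(e^z-\rho(x)\big)e^{-\beta c_x(z)}.
\]
By \eqref{eq:KKT}, $\Xi(t_u)=\big(e^{t_u}P^K_{U|0}(u)-P^K_{U|1}(u)\big)/P_U(u)=0$ for every $u$. At $z=2T$, every summand is positive.

\textit{Growth.} The disc $|z-2T|\le3T$ contains every $\ell_x$. On this disc $|c_x''(z)|\le\Gamma^6/4$, because $P_y(x)/P_X(x)\le\Gamma$, $s\bar s\le\frac14$ and $|\mathrm{Re}\,z|\le5T$. Since $c_x'(\ell_x)=0$, Taylor's formula at $\ell_x$ gives
\[
|c_x(z)-c_x(2T)|\le\frac{\Gamma^6}{8}\big((6T)^2+(3T)^2\big)=\frac{45}{8}\Gamma^6T^2.
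\]
Also $|e^z-\rho(x)|\le6T\Gamma^5$, while $e^{2T}-\rho(x)\ge\Gamma^2-\Gamma\ge T\Gamma$. Comparing the summands one by one, we obtain on the disc
\[
|\Xi(z)|\le6\Gamma^4\exp\big(\tfrac{45}{8}\beta\Gamma^6T^2\big)\,\Xi(2T).
\]

\textit{Counting.} Fact~\ref{fact:jensen}, with center $2T$ and radii $2T$ and $3T$, now bounds the number of values $t_u$ in $[0,T]$. Exchanging the hypotheses gives the same bound for $[-T,0]$. As $2/\log\frac32<5$,
\[
N_K\le9+20T+\tfrac{225}{8}\beta\Gamma^6T^2.
\]
Write $d=d(R)$. By \eqref{eq:CX}, $F(R)-F_X\ge F_Xd\ge\Gamma^{-1/2}d$. Hence \eqref{eq:beta} gives $\beta\le4(1+T)\Gamma^{1/2}/d\le5\Gamma/d$, since $(1+T)e^{-T/2}\le2e^{-1/2}$. Moreover $9+20T\le9\Gamma^7$, and $1\le T^2/(8d)$ by \eqref{eq:CX}. Therefore
\[
N_K\le\frac{9+1125}{8}\cdot\frac{\Gamma^7T^2}{d}\le\frac{150\,\Gamma^7T^2}{d}.
\]

\textit{Converse.} The sources of Lemma~\ref{lem:gauss} satisfy $T^2/d(R)\le2b_Re^{2R}M<2b_Re^{2R}N(R)$.
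\end{proof}

\subsection{Necessity of $k+1$ Outputs}

We now show that the first term in \eqref{eq:card} cannot be lowered. The source has two common, nearly noiseless symbols and $k-2$ rare symbols with widely separated likelihood ratios. A good encoder needs one output for each symbol, and a further erasure output to meet the rate constraint.

\begin{theorem}[Exact worst-case cardinality]\label{thm:tight}
For every $k\ge2$, every prior and every $A>0$, there are a source with $|\mathcal X|=k$ distinct likelihood ratios and a rate $R\in(0,H(V))$ such that
\[
C_k(R)<C(R)-A.
\]
In particular, $N(R)=k+1$.
\end{theorem}

\begin{proof}
Let $n$ be a large integer. Implied constants depend only on $k$, $A$ and the prior. The index $j$ ranges over $\{1,\dots,k-2\}$, which is empty when $k=2$.

\textit{The source.} Put $\delta=e^{-n^4}$ and $\epsilon_j=e^{-jn^2}$. The alphabet consists of two symbols $\mathsf a_0,\mathsf a_1$ and the symbols $j$, with
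\[
P(Y\ne y\,|\,X=\mathsf a_y)=\delta^2,\qquad P_X(j)=\delta,\qquad P(Y=0\,|\,X=j)=\epsilon_j.
\]
Prescribing the prior gives a $2\times2$ linear system for the remaining masses, with solution $P_X(\mathsf a_y)=\pi_y+O(\delta)$. The $k$ posteriors are distinct, so $H(V)=H(X)$. We choose $R\in(0,H(X))$ so that the constraint $I_K\le R$ reads
\begin{equation}\label{eq:constraint}
H(X|U)\ge\delta\Big(n+\sum_jjn^2\Big).
\end{equation}

\textit{An encoder with $k+1$ outputs.} We specify the joint law of $(X,U)$. Output $j$ receives all of symbol $j$ and mass $\delta/\epsilon_j$ of $\mathsf a_1$. An erasure output receives mass $n\delta$ of each of $\mathsf a_0,\mathsf a_1$. The remainders of $\mathsf a_0$ and $\mathsf a_1$ form two more outputs. Then $H(X|U)\ge2n\delta\log2+\sum_j\delta\log(1/\epsilon_j)$, so \eqref{eq:constraint} holds. The quantity $\sqrt{P_{U,Y}(u,0)P_{U,Y}(u,1)}$ is at most $2\delta$ for output $j$, equals $n\delta$ for the erasure, and is at most $\delta$ for each of the last two outputs. Taking $s=\frac12$ gives $F(R)=O(n\delta)$.

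Suppose that the claimed inequality fails for all large $n$. Then there are encoders $K$ with at most $k$ outputs, and parameters $s\in[0,1]$, that satisfy \eqref{eq:constraint} and $B(K,s)=O(n\delta)$. We derive a contradiction.

\textit{The parameter is close to $\frac12$.} Let $\gamma=\max\{s,\bar s\}$. The terms of $B_X(s)$ from $\mathsf a_0,\mathsf a_1$ show that $\delta^{2-2\gamma}=O(B_X(s))$. Since $B_X(s)\le B(K,s)=O(n\delta)$,
\begin{equation}\label{eq:gamma}
\gamma=\tfrac12+O(n^{-4}\log n).
\end{equation}
For each output $u$, define
\[
\mu_u=\frac{P_U(u)}{\delta},\quad z_{uj}=\frac{P_{U,X}(u,j)}{\delta},\quad w_u=\min_y\frac{P_{U,X}(u,\mathsf a_y)}{\delta},\quad q_u=\min_yP_{Y|U}(y|u).
\]
Thus $\sum_uz_{uj}=1$. Output $u$ contributes at least $\frac12P_U(u)q_u^\gamma$ to $B(K,s)$. Also, for both values of $y$, $P_{U,Y}(u,y)/\delta$ is at least $w_u/2$ and at least $\epsilon_jz_{uj}$. Hence
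\begin{equation}\label{eq:basic}
\mu_uq_u^\gamma=O(n),\qquad w_u\le2\mu_uq_u,\qquad \epsilon_jz_{uj}\le\mu_uq_u.
\end{equation}
For $0\le z\le\mu$ let $h(z,\mu)=z\log(e\mu/z)$, with $h(0,\mu)=0$. Then $z\le h(z,\mu)\le4z^{3/4}\mu^{1/4}$. In each output, apply $-p\log p\le1-p$ to the more likely of $\mathsf a_0,\mathsf a_1$. This gives
\begin{equation}\label{eq:entropy}
H(X|U)/\delta\le\sum_u\Big(h(w_u,\mu_u)+\sum_jh(z_{uj},\mu_u)\Big).
\end{equation}

\textit{Two outputs are pure.} Call $u$ \emph{pure} if $q_u<e^{-n^3}$, and \emph{mixed} otherwise. If $u$ is pure and $z$ is one of $w_u,z_{uj}$, then \eqref{eq:gamma} and \eqref{eq:basic} give, for large $n$,
\begin{equation}\label{eq:pure}
z\le h(z,\mu_u)\le4e^{kn^2}\mu_uq_u^{3/4}=O\big(ne^{kn^2}q_u^{3/4-\gamma}\big)=O\big(ne^{kn^2-n^3/5}\big)=o(1).
\end{equation}
For each $y$, choose an output $u_y$ that receives at least a fraction $1/k$ of $\mathsf a_y$. Then $1/\mu_{u_y}=O(\delta)$, so $q_{u_y}\le q_{u_y}^\gamma=O(n\delta)$ and $u_y$ is pure. If $u_0=u_1$, then $w_{u_0}\to\infty$, contrary to \eqref{eq:pure}. Hence the set $\mathcal M$ of mixed outputs has at most $k-2$ elements.

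\textit{The entropy of the mixed outputs.} For $u\in\mathcal M$, \eqref{eq:gamma} gives $q_u^{\gamma-1/2}=1-o(1)$. Thus $\mu_u^2q_u=O(n^2)$, and by \eqref{eq:basic},
\begin{equation}\label{eq:mixed}
\mu_uw_u=O(n^2),\qquad \mu_u\epsilon_jz_{uj}=O(n^2).
\end{equation}
Put $S_{uj}=z_{uj}(\log\mu_u-jn^2)$. Since $z\log(e/z)\le1$ on $[0,1]$, we have $h(z_{uj},\mu_u)\le z_{uj}jn^2+S_{uj}+1$. Combining this with \eqref{eq:constraint}, \eqref{eq:entropy} and \eqref{eq:pure} yields
\begin{equation}\label{eq:budget}
n-O(1)\le\sum_{u\in\mathcal M}\Big(h(w_u,\mu_u)+\sum_jS_{uj}\Big).
\end{equation}
By \eqref{eq:mixed}, the terms on the right have the upper bounds
\begin{equation}\label{eq:terms}
h(w_u,\mu_u)\le4\sqrt{w_u\mu_u}=O(n),\qquad S_{uj}\le z_{uj}\log\frac{O(n^2)}{z_{uj}}\le O(\log n).
\end{equation}
There are at most $k^2$ terms, so \eqref{eq:budget} also forces $S_{uj}\ge-O(n)$ for all $u\in\mathcal M$ and all $j$.

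\textit{No output is left for erasures.} For each $j$, choose $u(j)$ with $z_{u(j)j}\ge1/k$. This output is mixed by \eqref{eq:pure}, and $|S_{u(j)j}|=O(n)$ gives
\[
\log\mu_{u(j)}=jn^2+O(n).
\]
The $k-2$ outputs $u(j)$ are therefore distinct, and they exhaust $\mathcal M$. Consequently every $u\in\mathcal M$ has $\mu_u\ge e^{n^2/2}$, and by \eqref{eq:mixed},
\[
h(w_u,\mu_u)\le4(w_u\mu_u)^{3/4}\mu_u^{-1/2}=o(1).
\]
Now \eqref{eq:budget} and \eqref{eq:terms} give $n\le O(\log n)$, a contradiction. Finally, $N(R)=k+1$ by Lemma~\ref{lem:TH}(i).
\end{proof}

\begin{remark}
Two results on the IB thus fail for the Chernoff bottleneck. The case $k=2$ shows that binary representations need not be optimal for binary sources, in contrast to \cite{tangchen}. Since $k$ and $A$ are arbitrary, no fixed alphabet size approximates $C(R)$ within a fixed additive error for all sources, in contrast to \cite{hirche}.
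\end{remark}

\section{Conclusion}\label{sec:concl}

Exact saturation of the Chernoff bottleneck requires rate $H(V)$, but saturation up to a fraction $\epsilon$ requires only $\frac12\log\frac1\epsilon+O(1)$ nats for every source (Theorem~\ref{thm:sat}). The curve also rises at a speed that does not depend on the alphabet (Theorem~\ref{thm:mono}). The worst-case number of outputs is exactly $k+1$ in terms of $k$ (Theorem~\ref{thm:tight}), and of order $(\log\Gamma)^2/(C_X-C(R))$ for bounded likelihood ratios at a fixed rate (Theorem~\ref{thm:card}).

We have not optimized the constants $4.1$ and $150$, and the second term of \eqref{eq:card} improves on $k+1$ only for large $k$. The best dependence on large $\Gamma$ in Theorems~\ref{thm:mono} and~\ref{thm:card} remains open.

\appendix

\section{Standard Facts Used in the Proofs}

\begin{fact}[Maximum entropy \cite{cover}]\label{fact:geom}
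A nonnegative integer variable $J$ with mean $\mu$ satisfies $H(J)\le(1+\mu)\log(1+\mu)-\mu\log\mu\le1+\log(1+\mu)$.
\end{fact}

\begin{fact}[Jensen's bound on zeros {\cite[Chapter 15]{rudin}}]\label{fact:jensen}
Let $f$ be entire with $f(z_0)\ne0$, and suppose $|f(z)|\le L|f(z_0)|$ for $|z-z_0|\le r'$. For $0<r<r'$, $f$ has at most $\log L/\log(r'/r)$ zeros in $|z-z_0|\le r$.
\end{fact}

\begin{fact}[Taylor's formula]\label{fact:taylor}
For $\rho,r_0>0$ and $0<s<1$,
\[
r_0^{\bar s}+\bar sr_0^{-s}(\rho-r_0)-\rho^{\bar s}=s\bar s\int_{\min\{\rho,r_0\}}^{\max\{\rho,r_0\}}|r-\rho|\,r^{-1-s}\,dr.
\]
\end{fact}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:KKT}}\label{pf:KKT}

Since $C(R)>0$, we have $s\in(0,1)$. By Lemma~\ref{lem:TH}, $F_s$ is convex and finite on $[0,\infty)$, and $F_s(R)=B(K,s)>B_X(s)=F_s(H(V))$. Its right derivative at $R$ is therefore finite and negative, and we denote it by $-1/\beta$. For any encoder $K'$, convexity gives $B(K',s)\ge F_s(R)-(I_{K'}-R)/\beta$. Hence $K$ minimizes $\mathcal L(K')=I_{K'}+\beta B(K',s)$ over all encoders.

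For a finitely supported distribution $\nu$ on $\mathbb R$, let
\[
Z_\nu(x)=\sum_t\nu(t)e^{-\beta c_x(t)},\qquad \mathcal J(\nu)=-\E\log Z_\nu(X),\qquad K_\nu(t|x)=\frac{\nu(t)e^{-\beta c_x(t)}}{Z_\nu(x)}.
\]
From $I_{K_\nu}\le\E\,\D(K_\nu(\cdot|X)\|\nu)$ and \eqref{eq:linear}, we get $\mathcal L(K)\le\mathcal L(K_\nu)\le\mathcal J(\nu)$. Now let $\nu^*$ be the law of $t_U$ under $K$, and put $\tilde K(u|x)=P_U(u)e^{-\beta c_x(t_u)}/Z_{\nu^*}(x)$. By \eqref{eq:linear},
\[
\mathcal L(K)=\mathcal J(\nu^*)+\E\,\D\big(K(\cdot|X)\|\tilde K(\cdot|X)\big).
\]
It follows that $K=\tilde K$ and that $\nu^*$ minimizes $\mathcal J$. With $a_x=P_X(x)/Z_{\nu^*}(x)$, Bayes' rule gives the first part of \eqref{eq:KKT}. The derivative of $\mathcal J$ at $\nu^*$ toward the point mass at $t$ is $1-\sum_xa_xe^{-\beta c_x(t)}$. It is nonnegative, which gives the second part.

\subsection{Proof of Lemma~\ref{lem:slope}}\label{pf:slope}

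Fix $u$, and let $D_{xu}=\beta\big(c_x(t_u)-c_x(\ell_x)\big)\ge0$. For $r>0$, suppose that $\mathcal A=\{x:\ell_x\ge t_u,\ D_{xu}\ge r\}$ is nonempty. Let $x_0\in\mathcal A$ have the least $\ell_x$, and put $t=\ell_{x_0}\ge t_u$. In
\[
c_x(t_u)-c_x(t)=\frac{s\,(e^{\bar st_u}-e^{\bar st})}{\pi_0+\pi_1\rho(x)}+\frac{\bar s\,(e^{-st_u}-e^{-st})\,\rho(x)}{\pi_0+\pi_1\rho(x)},
\]
both terms are nondecreasing in $\rho(x)$. Thus $\beta(c_x(t_u)-c_x(t))\ge D_{x_0u}\ge r$ on $\mathcal A$. By \eqref{eq:KKT},
\[
1\ge\sum_xP_{X|U}(x|u)\,e^{\beta(c_x(t_u)-c_x(t))}\ge e^rP_{X|U}(\mathcal A|u).
\]
The symbols with $\ell_x\le t_u$ are treated symmetrically, so $P(D_{XU}\ge r)\le2e^{-r}$. By \eqref{eq:linear},
\[
\beta\big(B(K,s)-B_X(s)\big)=\E D_{XU}\le\int_0^\infty\min\{1,2e^{-r}\}\,dr=1+\log2.
\]

\subsection{Proof of Lemma~\ref{lem:param}}\label{pf:param}

We first show that $\min\{s,\bar s\}\ge1/(2+T)$. Stationarity at $s$ and normalization give
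\begin{equation}\label{eq:stationary}
\sum_uP^K_{U|0}(u)\big(e^{t_u}-1-t_ue^{\bar st_u}\big)=0.
\end{equation}
Suppose that $\bar s<1/(2+T)$. For $0<t\le T$, we then have
\[
e^t-1>te^{t/2}>te^{\bar st},\qquad 1-e^{-t}\le\frac{2t}{2+t}\le te^{-t/(2+t)}<te^{-\bar st},
\]
where $1-e^{-t}\le2t/(2+t)$ is equivalent to $\tanh(t/2)\le t/2$. Every term of \eqref{eq:stationary} with $t_u\ne0$ is thus positive. Such a term exists because $\CK>0$, a contradiction. Exchanging the hypotheses gives the bound on $s$.

Let $\Delta=B(K,\cdot)-B_X$. Given $Y=0$ and $U=u$, the mean of $\rho(X)$ is $e^{t_u}$. Apply Fact~\ref{fact:taylor} with $\rho=\rho(X)$ and $r_0=e^{t_U}$, and average given $Y=0$. This yields a bounded function $\omega\ge0$ such that
\[
\Delta(v)=v(1-v)\int_{1/\Gamma}^{\Gamma}r^{-1-v}\omega(r)\,dr\qquad\text{for all }v\in(0,1).
\]
Differentiating at $v=s$,
\[
|\Delta'(s)|\le\big(|1/s-1/\bar s|+T\big)\Delta(s)\le(1+2T)\Delta(s).
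\]
By stationarity, $B_X'(s)=-\Delta'(s)$. Convexity of $B_X$ on $[0,1]$ then gives $F_X\ge B_X(s)-|\Delta'(s)|$. Therefore $B(K,s)-F_X\le\Delta(s)+|\Delta'(s)|\le(2+2T)\Delta(s)$.

\subsection{Proof of Lemma~\ref{lem:compand}}\label{pf:compand}

\textit{Proof of (i).} Write $C=C_X$ and $Q=P_0^sP_1^{\bar s}/F_X$. Then $Q$ is a distribution with
\[
\E_Q\ell_X=0,\qquad \E_Qe^{s\ell_X}=\E_Qe^{-\bar s\ell_X}=e^{C}.
\]
Define $a,b\ge0$, as functions of $x$, by $\{a,-b\}=\{s\ell_x,-\bar s\ell_x\}$. Then $\E_Qa=\E_Qb$ and $\E_Q(e^a+e^{-b})=2e^C$. If $\ell_x\ne0$, then $\kappa_x^2=4b/a$, $\zeta_x=e^{-a/2}$ and $m(x)\zeta_x^2=F_XQ(x)$. Since $\min\{1,e^{a/2}-1\}\le\min\{1,a\}$,
\[
m(x)W_x^2=F_XQ(x)\,\frac{4b}{a}\min\{1,e^{a/2}-1\}^2\le4F_XQ(x)\,b\min\{1,a\}.
\]
If $\ell_x=0$, then $W_x=0$. It remains to show that $S=\E_Q[b\min\{1,a\}]$ is at most $4.5\,C$.

If $C\ge\frac15$, Jensen's inequality gives
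\[
S\le\E_Qb=\E_Qa\le\log\E_Qe^a\le C+\log2\le4.5\,C.
\]
If $C<\frac15$, we use Young's inequality and $\min\{1,r\}\le2(1-e^{-r})$ to get
\[
b\min\{1,a\}\le\tfrac12\min\{1,a\}^2+\int_0^b\min\{1,r\}\,dr\le(e^a-1-a)+2(e^{-b}-1+b).
\]
Both brackets are nonnegative, and their sum has mean $2(e^C-1)$ under $Q$. Thus $S\le4(e^C-1)\le4.5\,C$.

\textit{Proof of (ii).} By symmetry, assume that $\ell_x\le0$ on $\mathcal A$, so that $m=P_0$ there. Let $r_0=\max_{x\in\mathcal A}\rho(x)$. Bound $(P_1(\mathcal A)/P_0(\mathcal A))^{\bar s}$ by the tangent to $r\mapsto r^{\bar s}$ at $r_0$. By Fact~\ref{fact:taylor}, the left side of (ii) is then at most
\[
\sum_{x\in\mathcal A}P_0(x)\,s\bar s\int_{\rho(x)}^{r_0}(r-\rho(x))\,r^{-1-s}\,dr.
\]
For $\rho\le r$, concavity gives $1-\rho/r\le(2/\bar s)\big(1-(\rho/r)^{\bar s/2}\big)$. Hence, with $\rho=\rho(x)$,
\[
s\bar s\int_\rho^{r_0}(r-\rho)r^{-1-s}dr\le2s\int_\rho^{r_0}r^{\bar s/2-1}\big(r^{\bar s/2}-\rho^{\bar s/2}\big)dr=\frac{2s}{\bar s}\big(r_0^{\bar s/2}-\rho^{\bar s/2}\big)^2\le\frac{\eta^2}{2}.
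\]

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{pf:gauss}

Let $G$ be standard Gaussian, and put
\[
\sigma^2=e^{-2R},\qquad c=\log4+\frac12+\frac{\pi^2}{2(1-\sigma^2)},\qquad \xi=\tfrac12\sigma^2e^{-2cM}.
\]

\textit{Encoding a Gaussian.} Let $U$ be finite-valued with $I(U;G)\le R$, and let $\hat G=\E[G|U]$. We claim that
\begin{equation}\label{eq:gaussclaim}
\E\hat G^2\le1-\sigma^2,\qquad\text{and}\qquad\E\hat G^2\le1-\sigma^2-2\xi\ \text{ if $U$ takes at most $M$ values.}
\end{equation}
Let $\theta$ be the $L^1$ distance between the densities of $G$ and $\hat G+\sigma G'$, where $G'$ is an independent standard Gaussian. By Pinsker's inequality and the joint convexity of relative entropy \cite{cover},
\[
\frac{\theta^2}{2}\le\E\,\D\big(P_{G|U}\,\|\,\mathcal N(\hat G,\sigma^2)\big)=I(U;G)-R+\frac{1-\E\hat G^2-\sigma^2}{2\sigma^2}.
\]
Thus $\E\hat G^2\le1-\sigma^2-\sigma^2\theta^2$. It suffices to prove $\theta\ge e^{-cM}$ when $\hat G$ has at most $M$ values $g_i$. Let $G''\sim\mathcal N(0,1-\sigma^2)$. Dividing characteristic functions by that of $\sigma G'$ gives
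\[
|\E e^{\mathrm i\omega\hat G}-\E e^{\mathrm i\omega G''}|\le\theta e^{M/2}\qquad\text{for }|\omega|\le\sqrt M.
\]
The trigonometric polynomial $p(g)=\prod_i|e^{\mathrm ig/\sqrt M}-e^{\mathrm ig_i/\sqrt M}|^2$ has its frequencies in this range, and the absolute values of its coefficients sum to at most $4^M$. Since $p(\hat G)=0$, we get $\E p(G'')\le4^M\theta e^{M/2}$. By Parseval's identity, the average of $p$ over $[-\pi\sqrt M,\pi\sqrt M]$ is at least $1$. Bounding the density of $G''$ from below on this interval gives $\E p(G'')\ge\exp\big(-\pi^2M/(2-2\sigma^2)\big)$. Hence $\theta\ge e^{-cM}$, and \eqref{eq:gaussclaim} follows.

\textit{Discretization.} Let $L^2=4\log(6/\xi)$. Then $\E[G^2\mathbf 1\{|G|>L\}]\le\E[G^2e^{(G^2-L^2)/4}]\le\xi/2$. Partition $\mathbb R$ into the two tails $\{\pm g>L\}$ and finitely many intervals of length at most $\sqrt{\xi/2}$. Let $X$ be the cell containing $G$, and let $Z=\E[G|X]$. Then
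\[
1-\xi\le\E Z^2\le1,\qquad |Z|\le L+1.
\]
For an encoder of $X$, we have $I(U;G)=I(U;X)$ and $\hat G=\E[Z|U]$. Let $\Lambda$ be the supremum of $\E\hat G^2$ over encoders of rate at most $R$. Adding independent Gaussian noise of variance $\E Z^2/(e^{2R}-1)$ to $Z$ gives a channel of rate at most $R$, whose linear estimation error for $Z$ is $\sigma^2\E Z^2$. Quantizing its output more and more finely, and using \eqref{eq:gaussclaim} for the upper bound, we obtain
\begin{equation}\label{eq:Lambda}
1-\sigma^2-\xi\le(1-\sigma^2)\E Z^2\le\Lambda\le1-\sigma^2.
\end{equation}

\textit{The source.} For small $\tau>0$, define $P_0=(1-\pi_1\tau Z)P_X$ and $P_1=(1+\pi_0\tau Z)P_X$. Their mixture under the prior is $P_X$. As $\tau\to0$, uniformly in $K$ and $s\in[0,1]$,
\[
B(K,s)=\E\big[(1-\pi_1\tau\hat G)^s(1+\pi_0\tau\hat G)^{\bar s}\big]=1-\tfrac12s\bar s\,\tau^2\,\E\hat G^2+O(\tau^3),
\]
because $\E\hat G=0$ and $|\hat G|\le L+1$. Together with \eqref{eq:gaussclaim}, this gives
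\[
\frac{8C_X}{\tau^2}\to\E Z^2,\qquad\frac{8C(R)}{\tau^2}\to\Lambda,\qquad\limsup_{\tau\to0}\frac{8C_M(R)}{\tau^2}\le1-\sigma^2-2\xi,
\]
and also $T/\tau\to\max|Z|$. By \eqref{eq:Lambda}, $N(R)>M$ and $\Gamma\le2$ for small $\tau$. Next,
\[
\frac{d(R)}{C_X}\to1-\frac{\Lambda}{\E Z^2}\ge\sigma^2-\xi>(1-e^{-M})\sigma^2.
\]
Finally, $\lim T^2/C_X\le16(L+1)^2$, and $L^2=4\log12+8R+8cM$, so $T^2\le b_RMC_X$ for a suitable $b_R$. All four assertions therefore hold for sufficiently small $\tau$.

\end{document}
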